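# Global Convergence of Averaged and Online Coupled SVD Learning Rules with Arbitrary Length Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled learning rules for SVD (singular value decomposition) let estimates of a singular value set the gain with which the singular vectors are learned. Möller (2020) derived such rules for unit Euclidean length and unit sum of the weight vectors. For the averaged constant-sum rule he showed local stability of the principal solution, assuming a dominant first singular value, and left the stability of the second solution open. We extend this rule to arbitrary length constraints, including all norms, and analyze it globally. The first singular value only has to be simple. For norm constraints, the averaged rule converges to a principal solution from almost every initial state. On an explicit half of the state space, it attains its local speed after a delay for which we give a bound. The online rule, with asynchronous updates and non-degenerate inputs, converges almost surely to a principal solution from *every* initial state. For constant sums, the second solution is a hyperbolic saddle. The constant-sum rule converges on non-negative data, but in general breaks down in finite time on an open set of initial states. Clipping its gain removes this failure.

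## 1 Introduction

In Hebbian rules for principal component analysis (PCA) and singular value decomposition (SVD), a suitable learning rate depends on the unknown eigenvalues or singular values. Coupled rules address this speed-stability problem by estimating these values and dividing the vector updates by the estimates (Möller and Könies, 2004; Kaiser et al., 2010).

Möller (2020) obtained coupled rules by applying Newton's zero-finder to the eigenvector or singular vector equations together with constraints. For an $m\times n$ cross-covariance matrix $A=E\{yx^T\}$ and weight vectors of unit sum, he arrived at

$$
\begin{aligned}
\dot u&=\sigma^{-1}\big(Av-(\mathbf 1^TAv)\,u\big), & \dot\sigma&=\mathbf 1^TAv-\sigma,\\
\dot v&=\rho^{-1}\big(A^Tu-(\mathbf 1^TA^Tu)\,v\big), & \dot\rho&=\mathbf 1^TA^Tu-\rho .
\end{aligned}\tag{1}
$$

For singular values $\mu_1\gg\mu_2>\dots>\mu_n>0$, his stability analysis shows that the principal stationary point attracts nearby states with approximately unit speed.

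Related work on coupled rules also studies the stationary points one at a time; see Feng et al. (2016) for SVD and Möller (2022) for Euclidean PCA. More is known about other rules. Examples are the cross-coupled Hebbian rule (Diamantaras and Kung, 1994; Feng et al., 2022) and a Hebbian/anti-Hebbian subspace network (Lipshutz and Lipshutz, 2026). Oja's rule has finite-sample guarantees (Huang et al., 2021; Pham et al., 2026), which carry over to SVD by symmetric dilation. These guarantees use that Oja's iterates are normalized solutions of a linear recursion with prescribed gains. System (1) has two different gains, and both depend on the state.

To our knowledge, three questions are therefore open:

1. What does (1) do far from the principal stationary point? Even the local stability of the second stationary point was left undecided.
2. The framework is intended for arbitrary constraints. Is there a general rule, and does it converge?
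3. Does the online rule, which sees only one pair $(x,y)$ at a time, converge?

We address the first two questions in Theorems 1 and 2 and the third in Theorem 3. Corollary 4 collects the consequences for (1). The proofs of the theorems are given in the appendices.

## 2 Newton Zero-Finding Framework for Arbitrary Constraints

Throughout, $\|\cdot\|$ is the Euclidean norm, and

$$
A=\sum_{j=1}^r\mu_j\tilde u_j\tilde v_j^T,\qquad \mu_1>\mu_2\ge\dots\ge\mu_r>0,\qquad \delta=1-\mu_2/\mu_1,
$$

with orthonormal $\tilde u_j$ and orthonormal $\tilde v_j$. The rank $r\ge1$ is arbitrary, and we put $\mu_2=0$ if $r=1$.

We write the constraints as $g(u)=1$ and $h(v)=1$. The functions $g,h$ are continuous and positively homogeneous: $g(tu)=tg(u)$ for $t\ge0$, and likewise for $h$. Such a function is called a *gauge* if it is positive outside the origin. Every norm is a gauge, but a gauge need not be convex, symmetric, or smooth. The sum $\mathbf 1^Tu$ is homogeneous, but is not a gauge.

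The zero-point problem is

$$
Av=\sigma u,\qquad A^Tu=\rho v,\qquad g(u)=h(v)=1,\qquad \sigma,\rho>0. \tag{2}
$$

In a solution, $u/\|u\|$ and $v/\|v\|$ form a singular pair with singular value $\sqrt{\sigma\rho}$. We call the solutions *stationary points*, and *principal* if $\sigma\rho=\mu_1^2$. For gauges there are two principal stationary points, with directions $\pm(\tilde u_1,\tilde v_1)$.

For smooth $g,h$, the derivation takes three steps.

1. **Merge vector and scalar estimates.** Put $p=\sigma u$, $q=\rho v$, and $z=(p,q)$. The constraints give $\sigma=g(p)$ and $\rho=h(q)$, so (2) becomes
$$
f(z)=\big(Aq/h(q)-p,\;A^Tp/g(p)-q\big)=0 .
$$

2. **Invert the approximated Jacobian.** The Jacobian is $K-I$, where
$$
K=\begin{pmatrix}0&\rho^{-1}A(I-v\nabla h^T)\\ \sigma^{-1}A^T(I-u\nabla g^T)&0\end{pmatrix}.
$$
Following Möller (2020), approximate $A$ in this matrix by a multiple of $uv^T$. Euler's identity gives $\nabla g^Tu=\nabla h^Tv=1$, hence $K^2=0$. The Newton zero-finder becomes $\dot z=f+Kf$.

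3. **Omit the term $Kf$.** Its two blocks are parallel to $u$ and $v$, so it only enters the equations for the scalar estimates. For constant sums, it consists of the two terms that Möller omits to obtain (1).

In the original variables, $\dot z=f$ reads

$$
\begin{aligned}
\dot u&=\sigma^{-1}\big(Av-(\nabla g(u)^TAv)\,u\big), & \dot\sigma&=\nabla g(u)^TAv-\sigma,\\
\dot v&=\rho^{-1}\big(A^Tu-(\nabla h(v)^TA^Tu)\,v\big), & \dot\rho&=\nabla h(v)^TA^Tu-\rho .
\end{aligned}\tag{3}
$$

This contains (1). The approximation only served to find the rule; the analysis below is exact.

System (3) can also be started off the constraints. The product rule gives $\dot p=Av-p$, and Euler's identity gives $\frac{d}{dt}(\sigma-g(p))=-(\sigma-g(p))$. For $\sigma,\rho>0$, (3) is therefore equivalent to

$$
\begin{aligned}
\dot p&=Av-p, & u&=p/\sigma, & \sigma&=g(p)+c_\sigma e^{-t},\\
\dot q&=A^Tu-q, & v&=q/\rho, & \rho&=h(q)+c_\rho e^{-t}.
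\end{aligned}\tag{4}
$$

The offsets $c_\sigma=\sigma_0(1-g(u_0))$ and $c_\rho=\rho_0(1-h(v_0))$ vanish if the initial vectors fulfill the constraints. Since (4) contains no derivative of $g$ or $h$, we take it as the definition of the *averaged rule* for all Lipschitz $g,h$.

## 3 Averaged SVD Rule

### 3.1 Convergence from Almost Every Initial State

A solution is *complete* if it exists for all $t\ge0$ with $\sigma,\rho>0$. Otherwise it *breaks down* in finite time. "Almost every" refers to Lebesgue measure on $(p_0,q_0)$ for arbitrary fixed offsets. This covers initial states on the constraints and, by Fubini's theorem, initial states in the full state space.

**Theorem 1.** *Let $g,h$ be Lipschitz and positively homogeneous.*

*(a) Consider a stationary point belonging to $\mu_i$, near which $g,h$ are smooth. The Jacobian of (3) has the eigenvalues $-1\pm\mu_j/\mu_i$ for $j\le r$, $j\ne i$. All its other eigenvalues are $-1$.*

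*(b) Suppose that $g$ and $h$ do not vanish on any left or right singular vector, respectively, with positive singular value. Then almost every solution either breaks down or converges to a principal stationary point.*

*(c) Let $g,h$ be gauges, $m,n\ge2$, and $c_\sigma,c_\rho\ge0$. Then almost every solution is complete and converges to a principal stationary point.*

The proof is given in appendix A.

For distinct singular values, (a) shows that the $i$-th stationary point is hyperbolic with exactly $i-1$ unstable directions. In particular, the second one has the unstable eigenvalue $\mu_1/\mu_2-1$. The zero eigenvalue reported by Möller (2020, appendix C) does not occur. It results from treating the transformed weight vectors as multiples of the first coordinate vector, which is valid only for $i=1$.

### 3.2 Global Convergence Speed

By Theorem 1(a), the slowest speed at a principal stationary point is $\delta$, whatever the constraints and the scale of $A$. The same speed also governs solutions that start far away.

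Let $\Theta$ be the larger of $\tan\angle(u,\mathbb R\tilde u_1)$ and $\tan\angle(v,\mathbb R\tilde v_1)$. For Lipschitz gauges, define the distortion

$$
\Lambda=\max\left\{\frac{\operatorname{Lip}g}{\min_{\|e\|=1}g(e)},\ \frac{\operatorname{Lip}h}{\min_{\|e\|=1}h(e)}\right\}\ge1 .
$$

For all $\ell_s$ norms, $1\le s\le\infty$, we have $\Lambda\le\sqrt{\max\{m,n\}}$.

**Theorem 2.** *Let $g,h$ be Lipschitz gauges. Let $g(u_0)=h(v_0)=1$, $\sigma_0,\rho_0>0$, and $(\tilde u_1^Tu_0)(\tilde v_1^Tv_0)>0$.*

*(a) The solution is complete and converges to a principal stationary point $(u^*,v^*,\sigma^*,\rho^*)$. The error $\Theta$ is non-increasing, and*

$$
\Theta(t)\le\exp\big(CD^2-\delta\,(t-t_0)\big)\qquad(t\ge0), \tag{5}
$$

*where $C$ is an absolute constant and*

$$
D=\ln\big(2\Lambda(1+\Theta(0))\big),\qquad t_0=\ln\max\{1,\sigma_0/\sigma^*,\rho_0/\rho^*\}.
$$

*(b) For every constant learning rate $\gamma\in(0,1)$, the iteration $z_{k+1}=z_k+\gamma f(z_k)$ converges to the same point, with $\Theta_k=O((1-\gamma\delta)^k)$.*

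The proof is given in appendix B. The sign condition can be ensured by choosing $v_0$ as a positive multiple of $A^Tu_0$, provided that $u_0$ is not orthogonal to $\tilde u_1$. In (b), the range of learning rates depends neither on $A$ nor on the constraints.

## 4 Online SVD Rule

We start from any state with $g(u)=h(v)=1$ and $\sigma,\rho\ge0$. In step $k$, a sample $(x,y)$ produces the activities $\xi=v^Tx$ and $\eta=u^Ty$. Substituting $yx^T$ for $A$ in an Euler step of (4) gives a left and a right update:

$$
p\leftarrow(1-\gamma_k)\,\sigma u+\gamma_k\,\xi y,\qquad \sigma\leftarrow g(p),\qquad u\leftarrow p/\sigma, \tag{6}
$$

$$
q\leftarrow(1-\gamma_k)\,\rho v+\gamma_k\,\eta x,\qquad \rho\leftarrow h(q),\qquad v\leftarrow q/\rho. \tag{7}
$$

If $p=0$ or $q=0$, the corresponding weight vector is kept. For constant sums, (6) is

$$
\sigma\leftarrow\sigma+\gamma_k\big((\mathbf 1^Ty)\xi-\sigma\big),\qquad u\leftarrow u+\gamma_k\,\sigma^{-1}\xi\,\big(y-(\mathbf 1^Ty)u\big).
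$$

This is Möller's online rule, with the scalar estimate updated first.

The *synchronous* rule performs both updates in each step. The *asynchronous* rule performs one of them, chosen by an independent fair coin. The effective learning rate is $\bar\gamma_k=\gamma_k$ for the synchronous rule and $\bar\gamma_k=\gamma_k/2$ for the asynchronous rule.

We assume independent, identically distributed samples with $E\{\|x\|^2\|y\|^2\}<\infty$. The learning rates $\gamma_k\in(0,1)$ are deterministic and satisfy

$$
\sum_k\gamma_k^2<\infty,\qquad 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1\quad\text{for all large }k. \tag{8}
$$

Examples are $\gamma_k=c/(k+k_0)$ with $c\ge1$, and $\gamma_k=c/(k+k_0)^\beta$ with $c>0$ and $\frac12<\beta<1$.

Convergence from every initial state needs some excitation. For instance, if $yx^T$ is always diagonal, the rule never leaves a coordinate axis on which both vectors start. We use the following condition.

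> **(E)** For all non-zero $u$ and $v$, neither $(\tilde u_1^Ty)(v^Tx)$ nor $(u^Ty)(\tilde v_1^Tx)$ is almost surely constant.

It holds whenever $(x,y)$ has a density, and also when $y=x$ and $x$ has a density.

**Theorem 3.** *Let $g,h$ be arbitrary gauges, and let (E) hold. From every initial state, the asynchronous rule converges almost surely to a principal stationary point. If $k\bar\gamma_k\to L<\infty$, then almost surely $\Theta_k=O(k^{-\theta})$ for every $\theta<\min\{\frac12,L\delta\}$.*

The proof is given in appendix C. The rule needs no projection onto a bounded set and no lower bound on $\sigma$ or $\rho$. The theorem is false for the synchronous rule, as the example in appendix D shows.

## 5 SVD with Constant Weight Vector Sum

We return to (1). The principal solution exists only if $\mathbf 1^T\tilde u_1$ and $\mathbf 1^T\tilde v_1$ are non-zero. System (1) is unchanged when $A,\sigma,\rho$ all change sign, so we may take both sums to be positive. The clipped sums

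$$
g(p)=\max\{|\mathbf 1^Tp|,\ \varepsilon\|p\|\},\qquad h(q)=\max\{|\mathbf 1^Tq|,\ \varepsilon\|q\|\} \tag{9}
$$

are norms for every $\varepsilon>0$.

**Corollary 4.** *Let $\mathbf 1^T\tilde u_1>0$, $\mathbf 1^T\tilde v_1>0$, and $\sigma_0,\rho_0>0$.*

*(a) Suppose the positive singular values are distinct and their singular vectors have non-zero sums. Then almost every solution of (1) either breaks down or converges to the principal stationary point.*

*(b) Every solution of (1) with $\tilde u_1^Tu_0<0$ and $\tilde v_1^Tv_0<0$ breaks down.*

*(c) Let $\varepsilon<\min\{\mathbf 1^T\tilde u_1,\mathbf 1^T\tilde v_1\}$. Theorems 1(c), 2, and 3 apply to (9). Near its principal stationary points, the clipped rule coincides with (1) up to signs.*

*(d) Let $x,y$ have non-negative entries, and let the bipartite graph of the positive entries of $A$ be connected. Start from any non-negative $u_0,v_0$ of unit sum. Then (1) converges to the principal stationary point and obeys (5). Both the synchronous and the asynchronous online rule converge to this point almost surely, at the rate of Theorem 3, without condition (E).*

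*Proof.* Part (a) is Theorem 1(b).

In (b), a complete solution would satisfy $p/\|p\|\to-\tilde u_1$ and $\mathbf 1^T(-\tilde u_1)\ge0$ by Lemma 5 in appendix A. This is a contradiction.

In (c), near a principal stationary point we have $g(p)=s\mathbf 1^Tp$ and $h(q)=s\mathbf 1^Tq$ with a fixed sign $s$. Then $(su,sv,\sigma,\rho)$ solves (1).

In (d), the Perron–Frobenius theorem shows that $\tilde u_1,\tilde v_1$ have positive entries. The rules preserve non-negativity, so they coincide with the rules for the $\ell_1$ norm, and Theorem 2 applies. For the online rules, $\tilde v_1^Tv_k$ and $\tilde u_1^Tu_k$ are at least the smallest entries of $\tilde v_1$ and $\tilde u_1$. Fact (F1) in appendix C.1 then shows that $\tilde u_1^Tp_k$ and $\tilde v_1^Tq_k$ have positive lower limits. Lemma 6 gives convergence, and appendix C.4 gives the rate. ∎

The open set in (b) contains pairs of unit-sum vectors unless $\tilde u_1$ or $\tilde v_1$ is a multiple of $\mathbf 1$.

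Part (d) applies to binary inputs, for which the constant-sum constraint was introduced. With uniform initial weights, $\Lambda$ and $\Theta(0)$ are at most $\sqrt{m+n}$. System (1) then reaches $\Theta\le\epsilon$ by the time

$$
t_0+\delta^{-1}\big(\ln(1/\epsilon)+O(\ln^2(m+n))\big).
$$

## 6 Discussion

### 6.1 Relation to PCA and to Earlier Methods

If $A$ is a covariance matrix and $g=h$, the set $u=v$, $\sigma=\rho$ is invariant. On it, (3) is a coupled PCA rule which contains the simplified constant-sum PCA rule of Möller (2020). Theorem 2 applies whenever the initial vector is not orthogonal to the principal eigenvector. In this case the single gain can be removed by a change of time, and the direction follows the classical Hebbian dynamics with a multiplicative constraint (Miller and MacKay, 1994). For SVD, one change of time cannot remove both gains.

Several ideas used here are known:

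- Storing the product of eigenvalue and eigenvector underlies the CCIPCA algorithm of Weng et al. (2003), which is the Euclidean PCA case of (6).
- Comparing coordinates by ratios is standard for the power method and for positive operators (Birkhoff, 1957).
- The volume argument in appendix A.4 follows Aizenman (1978).
- Appendices C.1 and C.2 follow the ODE method of stochastic approximation (see Benaïm, 1999).

The main difficulty is to exclude the wrong limits of the online rule. The classical results of Pemantle (1990) and Brandière and Duflo (1996) need a smooth vector field at the unstable point. Our field may be merely continuous at the saddles. Moreover, the rule could collapse to $p=q=0$, where the field is discontinuous and the gains are unbounded. Appendix C.3 treats both cases at once, using $(\tilde u_1^Tp)(\tilde v_1^Tq)$ as an instability function in the sense of Chetaev.

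### 6.2 Limitations

The speeds $1\pm\mu_j/\mu_1$ are close to each other only if $\mu_2\ll\mu_1$. This is a property of the rule itself.

Theorem 3 is asymptotic and does not provide finite-sample bounds of the kind known for Oja's rule. For the synchronous rule on signed data, we prove only the alternative in Lemma 6.

As in the original framework, the constraints fix the lengths of the weight vectors, and a single singular triple is extracted. Constraints that change the optimal directions are not covered.

## 7 Conclusion

After merging vector and scalar estimates, the Newton zero-finding framework yields one coupled SVD rule for all homogeneous constraints. For gauge constraints, the averaged form reaches a principal solution from almost every initial state, and the asynchronous online form from every initial state under a mild excitation condition. The constant-sum rule converges on non-negative data and, after clipping, on signed data.

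## A Stability Analysis of the Averaged Rule

In the appendices, $c$ and $C$ denote positive constants which may change from line to line. With $P=e^tp$ and $Q=e^tq$, system (4) becomes

$$
\dot P=AQ/\rho,\quad \dot Q=A^TP/\sigma,\qquad e^t\sigma=g(P)+c_\sigma,\quad e^t\rho=h(Q)+c_\rho. \tag{10}
$$

This field is locally Lipschitz. Since $\dot P$ does not depend on $P$ and $\dot Q$ does not depend on $Q$, its divergence vanishes. By Liouville's theorem, the flow preserves volume in $(P,Q)$ wherever it is defined. In $(p,q)$ it multiplies volume by $e^{-(m+n)t}$.

### A.1 Limits of Complete Solutions

The coordinates $P_j=\tilde u_j^TP$ and $Q_j=\tilde v_j^TQ$ satisfy

$$
\dot P_j=\mu_jQ_j/\rho,\qquad \dot Q_j=\mu_jP_j/\sigma .
$$

Hence $P_jQ_j$ is non-decreasing. We call the index $j$ *active* if this product is positive at some time.

**Lemma 5.** *Suppose a complete solution has an active index, and let $i$ be the smallest one. Then $(p/\|p\|,q/\|q\|)$ converges to a singular pair $(\hat u,\hat v)$ for $\mu_i$, with $g(\hat u)\ge0$ and $h(\hat v)\ge0$. If both values are positive, the solution converges to the corresponding stationary point. If $i=1$, the pair is $\pm(\tilde u_1,\tilde v_1)$, with the sign that $P_1$ has whenever $P_1Q_1>0$.*

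*Proof.* For an inactive index, $P_j^2$ and $Q_j^2$ are non-increasing. The components of $P$ in $\ker A^T$ and of $Q$ in $\ker A$ are constant. For each active index, choose the sign of $(\tilde u_j,\tilde v_j)$ so that $P_j,Q_j$ are eventually positive. From then on they increase.

For active $j>i$, put $\ell=P_j/P_i$, $\ell'=Q_j/Q_i$, and $\kappa=\mu_j/\mu_i\le1$. Then

$$
\dot\ell=\frac{\dot P_i}{P_i}(\kappa\ell'-\ell),\qquad \dot\ell'=\frac{\dot Q_i}{Q_i}(\kappa\ell-\ell'). \tag{11}
$$

Thus $\max\{\ell,\ell'\}$ is eventually non-increasing. For large $t$ it follows that $\|Q\|\le CQ_i$, hence $e^t\rho\le CQ_i$ and $\dot P_i\ge ce^t$. Therefore $P_i\to\infty$, and likewise $Q_i\to\infty$.

If $\kappa<1$, (11) gives $\limsup\ell\le\kappa\limsup\ell'\le\kappa^2\limsup\ell$, so both ratios tend to zero. If $\kappa=1$, then $(\ell-\ell')P_iQ_i$ is constant. The difference of the ratios then tends to zero while their maximum converges, so they have a common limit. This proves the claims on the directions.

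Finally, $0<\sigma/\|p\|=g(p/\|p\|)+c_\sigma/\|P\|\to g(\hat u)$, and likewise for $h$. If both limits are positive, then $u\to\hat u/g(\hat u)$ and $v\to\hat v/h(\hat v)$. The equations $\dot p=Av-p$ and $\dot q=A^Tu-q$ then give convergence of $p,q$, and the limit solves (2). ∎

### A.2 Solutions without an Active Index

Let $\mathcal N$ be the set of initial states in a ball around the origin whose solutions are complete and have no active index. On these solutions, $P^TAQ\le0$, and $\|P\|,\|Q\|$ do not increase. By (10), $\rho$ is uniformly bounded, so

$$
\frac{d}{dt}P^TAQ=\|AQ\|^2/\rho+\|A^TP\|^2/\sigma\ge c\|AQ\|^2 .
$$

Suppose that $\mathcal N$ has positive volume. Its image at time $t$ has the same volume and lies in the same ball. The part of this ball where $\|AQ\|\le\epsilon$ has arbitrarily small volume for small $\epsilon$. Hence $\int_{\mathcal N}\|AQ(t)\|^2\ge c$ for all $t$, and $\int_{\mathcal N}P^TAQ\to\infty$. This contradicts $P^TAQ\le0$, so $\mathcal N$ is a null set.

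### A.3 Stationary Points

Fix a stationary point $z^*$ with singular pair $(\hat u,\hat v)$ and $\sigma^*\rho^*=\mu_i^2$. Use the orthogonal decompositions

$$
A=\mu_i\hat u\hat v^T+A_\perp,\qquad p=p_\parallel\hat u+p_\perp,\qquad q=q_\parallel\hat v+q_\perp .
$$

Near $z^*$ we have

$$
\dot p_\perp=\frac{A_\perp q_\perp}{\rho}-p_\perp,\qquad
\dot p_\parallel=\frac{\mu_i}{h(\hat v+q_\perp/q_\parallel)+c_\rho e^{-t}/q_\parallel}-p_\parallel, \tag{12}
$$

and symmetric equations for $q$. Define the linear map

$$
\mathcal Lz=\big(A_\perp q/\rho^*-p,\ A_\perp^Tp/\sigma^*-q\big).
$$

Its eigenvalues are $-1\pm\mu_j/\mu_i$ for $j\ne i$, and otherwise $-1$.

*Proof of Theorem 1(a).* Use three groups of coordinates: the defects $(\sigma-g(p),\rho-h(q))$, the components $(p_\perp,q_\perp)$, and the components $(p_\parallel,q_\parallel)$. Since $p_\perp=0$ and $q_\perp=0$ at $z^*$, (12) shows that the Jacobian is block triangular. Its diagonal blocks are $-I$, the restriction of $\mathcal L$ to the perpendicular components, and $-I$. ∎

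*Proof of Theorem 1(b).* By Lemma 5 and section A.2, it remains to show that the solutions converging to non-principal stationary points start in a null set.

Let $\mu_i<\mu_1$. Let $U$ be the closed neighborhood of $z^*$ in which each of $p_\perp,q_\perp,p_\parallel,q_\parallel$ deviates by at most $\epsilon$. Consider times so large that $|c_\sigma|e^{-t},|c_\rho|e^{-t}\le\epsilon$.

On $U$, the term $(1/\rho-1/\rho^*)A_\perp q_\perp$ has Lipschitz constant $O(\epsilon)$, because both factors are Lipschitz and of size $O(\epsilon)$. The fraction in the second equation of (12) has Lipschitz constant $O(1)$ in $q_\perp$ and $O(\epsilon)$ in $q_\parallel$. Introduce the norm

$$
\|z\|_*^2=\|p_\perp\|^2/\sigma^*+\|q_\perp\|^2/\rho^*+\epsilon\,(p_\parallel^2+q_\parallel^2).
$$

In this norm, $\mathcal L$ is self-adjoint, and the field differs from $\mathcal L$ by a map with Lipschitz constant $O(\sqrt\epsilon)$.

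The largest eigenvalue $\lambda=\mu_1/\mu_i-1$ of $\mathcal L$ is positive and simple. Choose $0<\lambda'<\bar\lambda<\lambda$ so that all other eigenvalues are at most $\lambda'$. For two solutions in $U$, split their difference into its component along the top eigenvector and the remainder, with norms $d_1$ and $d_2$. For small $\epsilon$,

$$
\tfrac12\tfrac{d}{dt}(d_1^2-d_2^2)\ge\lambda d_1^2-\lambda'd_2^2-O(\sqrt\epsilon)(d_1^2+d_2^2)\ge\bar\lambda\,(d_1^2-d_2^2).
$$

If $d_1>d_2$ at some time, the two solutions therefore cannot both stay in $U$.

Consider the states whose solutions stay in $U$ from a given large integer time on. They form a closed set which meets each line parallel to the top eigenvector at most once. By Fubini's theorem it is a null set, and so is its preimage at time zero. The interiors of countably many such neighborhoods cover all non-principal stationary points. A countable union completes the proof. ∎

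### A.4 Completeness for Gauges

*Proof of Theorem 1(c).* The hypothesis of (b) holds for gauges. Since the offsets are non-negative, $g(u)\le1$ and $h(v)\le1$, so $u,v$ are uniformly bounded. Hence every sufficiently large ball in $(p,q)$ is forward invariant, and the speed in it is bounded by some $V$. A solution can break down only by reaching $p=0$ or $q=0$.

Suppose this happens before time $T$. At one of the times $0,\epsilon,2\epsilon,\ldots\le T$, the solution then lies in the part of the ball where $\min\{\|p\|,\|q\|\}\le V\epsilon$. Since $m,n\ge2$, this part has volume $O(\epsilon^2)$. Each of its $O(1/\epsilon)$ preimages has volume at most $e^{(m+n)T}O(\epsilon^2)$. Letting $\epsilon\to0$ shows that almost every solution is complete. Now apply (b). ∎

## B Convergence Speed of the Averaged Rule

*Proof of Theorem 2(a).* Choose the sign of $(\tilde u_1,\tilde v_1)$ so that $P_1,Q_1>0$ initially. Both increase, so $p$ and $q$ cannot reach zero, and the solution is complete. By Lemma 5 it converges to a principal stationary point. Decompose $p,q$ at this point as in section A.3, and put

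$$
\ell=\frac{\|p_\perp\|}{p_\parallel},\qquad \pi=\frac{p_\parallel}{p^*_\parallel},\qquad
\alpha=\frac{\tilde v_1^Tv}{\tilde v_1^Tv^*}=\frac{h(\tilde v_1)}{h(\tilde v_1+q_\perp/q_\parallel)} .
$$

Define $\ell',\pi',\alpha'$ by exchanging the two sides, so that $\Theta=\max\{\ell,\ell'\}$. All estimates below also hold for the primed quantities. We have

$$
\dot\pi=\alpha-\pi,\qquad \dot P_1/P_1=\alpha/\pi,\qquad \alpha\le\Lambda,\qquad |\alpha^{-1}-1|\le\Lambda\Theta. \tag{13}
$$

Since $\|A_\perp\|=(1-\delta)\mu_1$, equation (10) gives, for almost all $t$,

$$
\frac{d}{dt}(\ell P_1)\le(1-\delta)\,\Theta\,\dot P_1,
\qquad\text{hence}\qquad
\dot\Theta\le-\delta\min\Big\{\frac{\alpha}{\pi},\frac{\alpha'}{\pi'}\Big\}\,\Theta. \tag{14}
$$

In particular, $\Theta$ is non-increasing.

*First phase.* By (13), $e^{-D}\le\alpha\le\Lambda$. Also $\pi(0)=\alpha'(0)\sigma_0/\sigma^*\le\Lambda e^{t_0}$, so $\pi(t)\le2\Lambda\le e^D$ for $t\ge t_0$. For such $t$,

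$$
\frac{P_1(t+3D)}{P_1(t)}=1+\frac1{\pi(t)}\int_0^{3D}e^s\alpha(t+s)\,ds\ge1+(e^{3D}-1)e^{-2D}\ge2 .
$$

Integrating the first inequality in (14) yields

$$
\Theta(t+3D)\le(1-\delta/2)\,\Theta(t)\qquad(t\ge t_0).
$$

With $t_1=t_0+3D\lceil2D/\delta\rceil$, we obtain $\Lambda\Theta(t_1)\le\frac12$ and $\int_{t_1}^\infty\Lambda\Theta\,dt\le3D/\delta$.

*Second phase.* For $t\ge t_1$, (13) gives $\alpha\le2$ and $|\alpha-1|\le2\Lambda\Theta$. At $t_2=t_1+D$ we thus have $\pi\le3$, and

$$
\int_{t_2}^\infty|\alpha-1|\,dt\le6D/\delta,\qquad \int_{t_2}^\infty|\pi-1|\,dt\le2+6D/\delta .
$$

Moreover, $\alpha/\pi\ge\alpha(2-\pi)\ge1-|\alpha-1|-2|\pi-1|$. The second inequality in (14) now gives

$$
\Theta(t)\le\exp\big(-\delta(t-t_2)+O(D)\big)\qquad(t\ge t_2).
$$

For $t\le t_2$ we have $\Theta\le e^D$. Since $D\ge\ln2$ and $\delta(t_2-t_0)=O(D^2)$, this proves (5). ∎

*Proof of Theorem 2(b).* The coordinates $p_\parallel,q_\parallel$ stay positive, and

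$$
\pi_{k+1}=(1-\gamma)\pi_k+\gamma\alpha_k,\qquad
\ell_{k+1}\le\Big(1-\gamma\delta\,\frac{\alpha_k}{\pi_{k+1}}\Big)\Theta_k .
$$

Hence $\Theta_k$ is non-increasing, $e^{-D}\le\alpha_k\le\Lambda$, and $\pi_k$ is bounded. So $\Theta_k$ decays geometrically. Then $\alpha_k$ and $\pi_k$ tend to $1$ geometrically, which gives convergence of $z_k$. Multiplying the contraction factors gives $\Theta_k=O((1-\gamma\delta)^k)$. ∎

## C Stability Analysis of the Online Rule

Let $E_k$ and $\Pr_k$ denote expectation and probability given the history before step $k$. Since $g,h$ are gauges, $\|u_k\|$ and $\|v_k\|$ lie between two positive constants. Sections C.1, C.2, and C.4 hold for both update schemes and do not use (E).

### C.1 Pathwise Estimates

Let $\omega_k\in\{0,1\}$ indicate whether (6) is performed in step $k$. With $X_k=C\|x_k\|\|y_k\|$,

$$
\|p_{k+1}\|\le(1-\gamma_k\omega_k)\|p_k\|+\gamma_k\omega_kX_k .
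$$

The martingale series $\sum_k\gamma_k\omega_k(X_k-EX_0)$ converges almost surely. Its tail $r_k$, starting at index $k$, tends to zero and satisfies

$$
\|p_{k+1}\|+r_{k+1}\le(1-\gamma_k\omega_k)(\|p_k\|+r_k)+\gamma_k\omega_k(EX_0+r_k).
$$

Thus $p_k$ is almost surely bounded, and so is $q_k$.

The increment $z_{k+1}-z_k$ has conditional mean $\bar\gamma_kf_k$, where $f_k=(Av_k-p_k,\,A^Tu_k-q_k)$. Its conditional second moment is at most $C\gamma_k^2(1+\|z_k\|^2)$, which is almost surely summable. Hence $\sum\|z_{k+1}-z_k\|^2<\infty$. For each $C^2$ function $\phi$, Taylor's formula and martingale convergence give, almost surely,

$$
\phi(z_{k+1})-\phi(z_k)=\bar\gamma_k\dot\phi_k+e_k,\qquad \dot\phi_k:=\nabla\phi(z_k)^Tf_k,\qquad \sum_ke_k\ \text{converges}. \tag{15}
$$

We call $\dot\phi_k$ the *mean velocity* of $\phi$. The *length* of an interval of indices is the sum of $\bar\gamma_k$ over it. The total length is infinite by (8). We use two consequences of (15).

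**(F1)** If $\dot\phi_k=w_k-\lambda\phi(z_k)$ with $\lambda>0$, all limit points of $\lambda\phi(z_k)$ lie between $\liminf w_k$ and $\limsup w_k$. Indeed, adding the tail of $\sum e_k$ to $\phi(z_k)$ turns the recursion into a running weighted average, as above.

**(F2)** Let $\psi\ge0$ be continuous on a compact set that contains all late $z_k$. If the sums of $\bar\gamma_k\psi(z_k)$ over late intervals of length at most one tend to zero, then $\psi(z_k)\to0$. Indeed, (15) gives $\|z_l-z_k\|\le C\sum_{k\le j<l}\bar\gamma_j+o(1)$. A late value $\psi(z_k)\ge\epsilon$ therefore forces $\psi\ge\epsilon/2$ on an interval of fixed length.

### C.2 Possible Limits

Put $a_k=\tilde u_1^Tp_k$, $b_k=\tilde v_1^Tq_k$, and $Z_k=a_kb_k$.

**Lemma 6.** *Almost surely, either the rule converges to a principal stationary point, or $Z_k\to0$ and $\limsup\sigma_k\rho_k\le\mu_2^2$.*

*Proof.* The function $W=p^TAq$ has mean velocity

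$$
\dot W=\rho\|Av\|^2+\sigma\|A^Tu\|^2-2W .
$$

By (F1), $\liminf W_k\ge0$. There are two cases.

*Case 1: $W_k\to0$.* Since $\sigma,\rho$ are bounded, $\|Aq\|^2+\|A^Tp\|^2\le C(\dot W+2W)$. By (15) and (F2), $Aq_k\to0$ and $A^Tp_k\to0$. The components of $p_k$ in $\ker A^T$ and of $q_k$ in $\ker A$ tend to zero by (F1). Thus $z_k\to0$, and the second alternative holds.

*Case 2: $\limsup W_k>0$.* Put $\hat u=p/\|p\|$, $\hat v=q/\|q\|$, and $\Phi=\hat u^TA\hat v$. This is the objective function of Möller (2020). Its mean velocity is

$$
\dot\Phi=\frac{\|v\|}{\|p\|}\|A\hat v-\Phi\hat u\|^2+\frac{\|u\|}{\|q\|}\|A^T\hat u-\Phi\hat v\|^2\ge0. \tag{16}
$$

The mean velocities of $\|p\|$ and $\|q\|$ are $\Phi\|v\|-\|p\|$ and $\Phi\|u\|-\|q\|$.

By boundedness, there are $\varphi>0$ and a rational $\epsilon>0$ such that $\Phi\ge2\varphi$ and $\|p\|,\|q\|\ge4\epsilon$ at infinitely many steps. Decrease $\epsilon$ so that $4\epsilon\le\varphi\min\{\|u\|,\|v\|\}$ on the constraint surfaces. On $\{\|p\|,\|q\|\ge\epsilon\}$, the functions just introduced agree with global $C^2$ functions, so (15) applies. Choose one of these steps so late that all later increments of $z$, and all later interval sums of the errors $e_k$, are smaller than $\min\{\epsilon,\varphi\}$ in magnitude.

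As long as $\|p\|,\|q\|\ge\epsilon$, (16) gives $\Phi\ge\varphi$. The mean velocity of $\|p\|$ is then non-negative whenever $\|p\|\le4\epsilon$. A descent below $4\epsilon$ starts above $3\epsilon$, and the errors can lower it by less than $\epsilon$. The same holds for $q$. By induction, both norms stay above $2\epsilon$ forever.

Since $\Phi$ is bounded, (15) and (16) show that $\Phi_k$ converges to some $\mu\ge\varphi$ and that $\sum\bar\gamma_k\dot\Phi_k<\infty$. By (F2), both residuals in (16) tend to zero. So $\mu$ is a singular value, and $(\hat u_k,\hat v_k)$ approaches the set of its singular pairs.

The mean velocities of $\hat u,\hat v$ are bounded multiples of these residuals. Hence the oscillation of $\hat u_k,\hat v_k$ over late intervals of any fixed length $T$ tends to zero. By continuity of $g,h$, the same holds for $u_k,v_k$. Solving the linear recursion for $p$ over such an interval gives $\limsup\|p_k-Av_k\|\le Ce^{-T}$. As $T$ is arbitrary, $\sigma_ku_k-Av_k\to0$, and likewise $\rho_kv_k-A^Tu_k\to0$. Taking norms and multiplying gives $\sigma_k\rho_k\to\mu^2$.

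If $\mu<\mu_1$, the second alternative holds. If $\mu=\mu_1$, the sequence approaches the two principal stationary points. Its increments tend to zero, so it converges to one of them. ∎

### C.3 Exclusion of Saddles and of Collapse

Now consider the asynchronous rule under (E). Put $\nu=(\mu_1+\mu_2)/2$, and define the set of states

$$
B=\{\sigma\le R,\ \rho\le R,\ \sigma\rho\le\nu^2\}.
$$

By Lemma 6, it suffices to show that the event

$$
\mathcal E=\{\text{the state lies in }B\text{ for all }k\ge K,\text{ and }Z_k\to0\}
$$

has probability zero for every integer $R$ and all large integers $K$. We show that on $\mathcal E$ the product $Z_k$ must eventually stay below $\gamma_k/2$, and then that it cannot do so.

**One-step estimates.** Put $\zeta=(\tilde u_1^Ty)(v_k^Tx)$ and $\zeta'=(u_k^Ty)(\tilde v_1^Tx)$. Depending on the coin,

$$
Z_{k+1}=(1-\gamma_k)Z_k+\gamma_kb_k\zeta\qquad\text{or}\qquad Z_{k+1}=(1-\gamma_k)Z_k+\gamma_ka_k\zeta'. \tag{17}
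$$

A synchronous update would also produce a term $\gamma_k^2\zeta\zeta'$, whose mean may be negative.

There is $c_0\in(0,1]$ such that, for all states and all real $\tau$,

$$
\Pr\nolimits_k(|\zeta-\tau|\ge c_0)\ge c_0,\qquad \Pr\nolimits_k(|\zeta'-\tau|\ge c_0)\ge c_0. \tag{18}
$$

Otherwise, by compactness of the constraint surface, there would be $v^{(j)}\to v\ne0$ and constants $\tau_j$ with $(\tilde u_1^Ty)(x^Tv^{(j)})-\tau_j\to0$ in probability. Then $(\tilde u_1^Ty)(x^Tv)$ would be almost surely constant, contrary to (E). The same argument applies to $\zeta'$.

Let

$$
\chi_k=\max\{|a_k|,|b_k|\},\qquad S_k=\sigma_k(\tilde u_1^Tu_k)^2+\rho_k(\tilde v_1^Tv_k)^2 .
$$

In $B$ we have $2|Z_k|\le\nu S_k$ and $\chi_k^2\le RS_k$. Write $s^\pm=\max\{\pm s,0\}$. From (17) we obtain, in $B$,

$$
d_k:=E_k(Z_{k+1}-Z_k)=\frac{\gamma_k}{2}(\mu_1S_k-2Z_k)\ge\gamma_k\big(c\chi_k^2+2Z_k^-\big), \tag{19}
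$$

$$
E_k(Z_{k+1}-Z_k)^2\le C\gamma_k^2\chi_k^2\le C_1\gamma_kd_k. \tag{20}
$$

**Step 1: almost surely on $\mathcal E$, $Z_k<\gamma_k/2$ for all large $k$.** We use the inequality of Dubins and Savage (1965). If a martingale $M_l$ starts at zero and its increments have conditional variances $V_j$, then for all $\lambda_1,\lambda_2>0$,

$$
\Pr\Big(M_l\ge\lambda_1+\lambda_2\sum_{j\le l}V_j\ \text{ for some }l\Big)\le\frac1{1+\lambda_1\lambda_2}.
$$

Suppose that $Z_k\ge\gamma_k/2$ at a step $k\ge K$. Apply the inequality to the negative of the martingale part of $Z$, started at $k$ and stopped on leaving $B$. Take $\lambda_1=\gamma_k/4$ and $\lambda_2=1/(C_1\gamma_k)$. By (20) and the monotonicity of the learning rates, $\lambda_2$ times the conditional variance of each increment is at most its drift.

With conditional probability at least $1/(1+4C_1)$, the process $Z$ therefore stays above $\gamma_k/4$ until the state leaves $B$. This excludes $\mathcal E$. So $\Pr_k(\mathcal E)\le1-1/(1+4C_1)$ whenever $Z_k\ge\gamma_k/2$. By Lévy's zero-one law, $\Pr_k(\mathcal E)\to1$ almost surely on $\mathcal E$, which proves the claim.

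**Step 2: for every large $K'$, the following time is almost surely finite:**

$$
T=\inf\{k\ge K':\ \text{the state is outside }B,\text{ or }Z_k\ge\gamma_k/2\}.
$$

Put $s_k=Z_k/\gamma_k$. By (8), $1\le\gamma_k/\gamma_{k+1}\le1+\gamma_k$. For $K'\le k<T$, (19) gives

$$
E_k(s_{k+1}-s_k)\ge c\chi_k^2+\gamma_ks_k^-. \tag{21}
$$

For $s_k<0$, this uses $(1+\gamma_k)(1-2\gamma_k)\le1-\gamma_k$.

We construct a bounded-above submartingale whose total drift is infinite on $\{T=\infty\}$. Let $L_k=2\ln(1/\gamma_k)$ and

$$
F_k(s)=2s+\int_0^{|s|}\min\Big\{1,\Big(1+\frac{\ln\tau}{L_k}\Big)^+\Big\}\,d\tau .
$$

The function $F_k$ is convex, $1\le F_k'\le3$, and $F_{k+1}\ge F_k$. For $\gamma_k^2<|s|<1$ we have $F_k''(s)=1/(L_k|s|)$. By convexity,

$$
H_k=F_k(s_{k+1})-F_k(s_k)-F_k'(s_k)(s_{k+1}-s_k)\ge0 .
$$

Suppose that $|s_k|\le\frac12$ and $\chi_k\ge c_0\gamma_k$. Since also $\chi_k^2\ge|Z_k|=\gamma_k|s_k|$, we have

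$$
c_0\chi_k\ge\Delta:=\tfrac12c_0^2\sqrt{\gamma_k(|s_k|+\gamma_k)} .
$$

With probability $\frac12$, the coin selects the update in (17) whose coefficient $a_k$ or $b_k$ has magnitude $\chi_k$. By (18), the event $|s_{k+1}-s_k|\ge\Delta$ therefore has conditional probability at least $c_0/2$. For large $K'$ we have $8\gamma_k^2\le\Delta\le\min\{\frac12,|s_k|+\gamma_k\}$. On this event, with the sign of the increment,

$$
H_k\ge\int_0^\Delta(\Delta-\tau)\,F_k''(s_k\pm\tau)\,d\tau
\ge\frac{\Delta^2/2-2\gamma_k^2\Delta}{L_k(|s_k|+\Delta)}
\ge\frac{c\,\gamma_k}{L_k}. \tag{22}
$$

The subtracted term accounts for the interval $[-\gamma_k^2,\gamma_k^2]$, on which $F_k''$ vanishes.

To control overshoots, put $G_k=F_k(\min\{s_k,M\})\le3M$ with a constant $M>1$. For $k<T$, (17) gives $s_{k+1}\le1+2\chi_k(|\zeta|+|\zeta'|)$. The cap thus lowers the conditional mean by at most

$$
3E_k(s_{k+1}-M)^+\le C\chi_k^2/(M-1).
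$$

Fix $M$ so large that this is at most the term $c\chi_k^2$ in (21). For $s_k<-\frac12$, use the remaining term $\gamma_ks_k^-$ in (21). For $|s_k|\le\frac12$, use (22). Since $F_k'\ge1$ and $H_k\ge0$, we obtain

$$
E_k(G_{k+1}-G_k)\ge c\,\frac{\gamma_k}{L_k}\,I_k\qquad(K'\le k<T),
$$

where $I_k$ is the indicator of $\{\chi_k\ge c_0\gamma_k\}$. The stopped process is bounded above, and $G_{K'}$ is bounded on $\{T>K'\}$. Taking expectations shows that

$$
\sum_{K'\le k<T}\frac{\gamma_k}{L_k}I_k<\infty\qquad\text{almost surely}. \tag{23}
$$

On the other hand, step $k-1$ sets either $a_k=(1-\gamma_{k-1})a_{k-1}+\gamma_{k-1}\zeta$ or the analogous value of $b_k$. By (18), $E_{k-1}I_k\ge c_0$. Condition (8) gives $\gamma_k\ge1/(k+C)$, so $\sum\gamma_k/L_k=\infty$. The martingale series $\sum(\gamma_k/L_k)(I_k-E_{k-1}I_k)$ converges. Hence $\sum_k(\gamma_k/L_k)I_k=\infty$ almost surely, and (23) forces $T<\infty$.

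By Step 1, almost every path in $\mathcal E$ has $T=\infty$ for all large $K'$. By Step 2, $\Pr(\mathcal E)=0$. This proves the convergence statement of Theorem 3.

### C.4 Rate of Convergence

Decompose $p,q$ at a principal stationary point as in section A.3, and put $N=\|p_\perp\|^2/\sigma^*+\|q_\perp\|^2/\rho^*$. Then

$$
\dot N=2\,p_\perp^TA_\perp q_\perp\Big(\frac1{\sigma^*\rho}+\frac1{\rho^*\sigma}\Big)-2N,\qquad
2|p_\perp^TA_\perp q_\perp|\le\mu_1\mu_2N .
$$

Given $0<\theta<\min\{\frac12,L\delta\}$, choose $\delta'<\delta$ with $\theta<L\delta'$. Since $\sigma^*\rho^*=\mu_1^2$, in a small neighborhood of the stationary point we have

$$
E_kN_{k+1}\le(1-2\delta'\bar\gamma_k)N_k+C\gamma_k^2 .
$$

Let $J_k$ indicate that the state has stayed in this neighborhood from step $K$ to step $k$. For large $K$, the process

$$
k^{2\theta}N_kJ_k+C\sum_{j\ge k}(j+1)^{2\theta}\gamma_j^2\qquad(k\ge K)
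$$

is a non-negative supermartingale, so it is almost surely bounded. On every path converging to the stationary point, there is a large $K$ for which $J_k=1$ for all $k\ge K$. Since $\Theta^2\le CN$ in the neighborhood, $\Theta_k=O(k^{-\theta})$. This completes the proof of Theorem 3. ∎

## D Example of a Failure of the Synchronous Rule

Let $m=n=1$ and $g=h=|\cdot|$. Let $x,y$ be independent and uniform on $[1,2]$, and let $\gamma_k=3/(k+4)$. All assumptions of Theorem 3 on data, constraints, and learning rates hold.

Start with $p_0q_0<0$. As long as the signs are opposite, $u_k=-v_k$, and the synchronous rule gives

$$
p_{k+1}+q_{k+1}=(1-\gamma_k)(p_k+q_k).
$$

Thus $|p_{k+1}+q_{k+1}|\le C|p_0+q_0|(k+1)^{-3}$.

The signs can cease to be opposite only if $|p_{k+1}|\le|p_{k+1}+q_{k+1}|$. Since $xy$ has a bounded density, the conditional density of $p_{k+1}$ is at most $C/\gamma_k$. This event therefore has conditional probability at most $C|p_0+q_0|(k+1)^{-2}$.

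Summing over $k$, the signs remain opposite forever with probability at least $1-C|p_0+q_0|$. Both principal stationary points have $pq>0$. The synchronous rule thus fails with positive probability on an open set of initial states.
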